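# Limits of Payoff and Revenue Inequivalence under Gradient Learning of a Time-Varying Number of Bidders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First- and second-price auctions earn the same revenue in symmetric equilibrium. Fujimoto, Ariu, and Abe showed that this can fail in the long run when the number of bidders varies and symmetric bidders learn one common estimate of it by gradient ascent. When the quantile function of values is a positive combination of powers, they found that bidders lose, while the seller may gain or lose. We determine how large these effects can be in their model, and find that the seller's two cases are very unequal. With between $L$ and $N$ bidders, the worst long-run ratio of first-price to second-price revenue is exactly $(\sqrt{LN}-\sqrt{(L-1)(N-1)})^{-2}$, which is of order $1/N$ for fixed $L\ge2$. Yet in their class of distributions the ratio never exceeds the sharp constant $(4+3\sqrt2)/8\approx1.0303$. The lower bound extends to all finite-mean distributions with a continuous positive density. For these, the ratio can exceed $1.14$ but never exceeds $1.4776\ldots$, a constant that we prove sharp when the distribution may also vary and is known to the bidders. Finally, we find the exact worst payoff ratio in their class, and show that it is zero for general distributions.

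## KEYWORDS

Auction, Revenue Equivalence, Learning in Games, Worst-Case Analysis

## 1 INTRODUCTION

A seller of advertising space has to choose a payment rule. With symmetric, independent, private values, the revenue equivalence theorem says that first- and second-price rules are equally good in equilibrium [11, 13]. The two rules ask different things of bidders, however. A second-price bidder only needs to know its value. A first-price bidder also needs to know how many rivals it faces, and must keep learning when that number changes.

Fujimoto, Ariu, and Abe [5] modeled this learning and showed that it can move long-run revenue in either direction. A seller also needs to know how much can be won and how much can be lost. This paper answers that question in their model.

### 1.1 Uncertain and Time-Varying Competition

Classical work treats the number of bidders as a random variable with a known law. Revenue equivalence then survives for risk-neutral bidders in equilibrium [7, 10]. In [5], bidders instead hold a point estimate and adjust it along their payoff gradient.

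That paper is the closest to ours. For "inverse polynomial" distributions, it writes the payoff and revenue gaps as time averages along the learning trajectory, and deduces their signs under conditions on the coefficients and exponents. It does not determine their extreme values. A companion paper [6] obtains sign results when a uniform value distribution varies and the number of bidders is fixed.

### 1.2 Time-Average Analysis of Learning

Several guarantees are known for gradient learners in first-price auctions. Kumar, Schneider, and Sivan [9] prove robustness against a strategic seller. Ahunbay, Zheng, and Lin [1] obtain nearly the second-price outcome under complete information. Bichler, Hierhager, and Höhener [3] prove convergence of symmetric gradient play over whole bid functions, also when the number of rivals has a fixed law. These results concern other strategy spaces and do not bound the gaps in [5].

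We use two established tools. The first is that the derivative of a bounded potential has time average zero, as in [1, 5]. The second is the occupational measure of a trajectory, from long-run average control [2, 4]. Our pairing of upward and downward movements of the estimate is also related to the proof of Thm. 1 in [6]. What is new here is the set of sharp inequalities between revenue, payoff, and learning speed, together with the examples that match them.

### 1.3 Our Contribution

All results concern the learning rule of [5], with $2\le L\le n(t)\le N$ bidders. Distributions have a finite mean and a continuous positive density. We write $\mathcal P$ for the class of [5], whose quantile functions are positive combinations of powers.

- **We find the largest revenue loss.** The long-run revenue ratio is at least $(\sqrt{LN}-\sqrt{(L-1)(N-1)})^{-2}$, and power distributions approach this value (Thm. 4.1). Among fixed distributions with a monotone hazard rate, the exponential is the worst (Thm. 4.2).
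- **We show that the revenue gain is bounded by an absolute constant.** In $\mathcal P$ we find the exact largest gain for every $L$ and $N$, and it is always below $3.04\%$ (Thm. 4.3). Outside $\mathcal P$ it can exceed $14\%$ (Exm. 1), but it is always below $47.8\%$ (Thm. 4.4). The constant in Thm. 4.4 is sharp if the distribution may vary as well. We do not determine the best constant for a fixed general distribution.
- **We find the largest payoff loss.** In $\mathcal P$ the worst payoff ratio is exactly $4(L-1)(N-1)/(L+N-2)^2$. Outside $\mathcal P$ there is no positive bound, even if the number of bidders changes only by one (Thm. 4.5).

## 2 PRELIMINARY: LEARNING THE NUMBER OF BIDDERS

### 2.1 Setting

A value distribution $F$ on $[0,x_{\rm M})$, where $x_{\rm M}\le\infty$, is *admissible* if it has a finite mean and a density that is continuous and positive on $(0,x_{\rm M})$. Its quantile function is $P=F^{-1}$.

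Fix integers $2\le L<N$. A *market* is a pair $(n,F)$ with $n\in\{L,\dots,N\}$ and $F$ admissible. A *schedule* assigns a market to each time $t\ge0$. It uses finitely many markets and switches finitely often in bounded time. Bidders know the current $F$ but not the current $n$.

The setting of [5] is the case of a *fixed* $F$. Our bounds, except Thm. 4.2, also hold when $F$ varies. Our matching examples use a fixed $F$, except in Thm. 4.4.

### 2.2 Payoff, Revenue, and Learning

All first-price bidders estimate the number of rivals as $m$ and bid
$$b(x;m)=x-F(x)^{-m}\int_0^xF(z)^m\,dz .$$
By [5, Eqs. (8)–(15)], each bidder's payoff, the seller's revenue, and the gradient dynamics are
$$w_n(m)=\int_0^{x_{\rm M}}\frac{F^m-F^n}{n-m}\,dx,\qquad R_n(m)=\int_0^{x_{\rm M}}(1-F^n)\,dx-n\,w_n(m),\tag{1}$$
$$\dot m=\frac{n-1-m}{m(n-m)}\left(-\int_0^{x_{\rm M}}F^m\log F\,dx-w_n(m)\right).\tag{2}$$
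At $m=n$ these are defined by continuity. We label a market by its number of bidders and suppress $F$.

The second-price payoff and revenue are $w_n^*=w_n(n-1)$ and $R_n^*=R_n(n-1)$. The initial estimate is any $m(0)\in[L-1,N-1]$. We study the ratios
$$\rho_R(T)=\frac{\int_0^TR_{n(t)}(m(t))\,dt}{\int_0^TR^*_{n(t)}\,dt},\qquad \rho_w(T)=\frac{\int_0^Tw_{n(t)}(m(t))\,dt}{\int_0^Tw^*_{n(t)}\,dt}$$
as $T\to\infty$. Long-run equivalence means that a ratio tends to $1$.

## 3 REDUCTION TO TWO MARKETS

### 3.1 Calculation of the Drift

Let $G_n(m)$ be $m^2$ times the right-hand side of Eq. (2), so that $m^2\dot m=G_n(m)$. The drift $G_n$ is determined by the slope of the revenue (see Appendix B.1 for the proof).

**Lemma 3.1 (Revenue and drift).** *For every market and every $m>0$,*
$$G_n(m)=\frac{m(n-1-m)}{n}\,R_n'(m),\tag{3}$$
$$R_n(m)=\int_0^\infty(1-e^{-m\tau})\,\omega_n(\tau)\,d\tau,\qquad \omega_n(\tau)=ne^{n\tau}\int_0^{e^{-\tau}}q^nP'(q)\,dq .\tag{4}$$

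Thus $R_n$ is smooth and concave, with $R_n'>0$ and $R_n(0+)=0$. The drift has the sign of $n-1-m$, so $m(t)$ stays in $[L-1,N-1]$.

### 3.2 Balanced Triples

A *balanced triple* $(\ell,m,h)$ consists of two markets, with $\ell$ and $h$ bidders, and an estimate with $\ell-1<m<h-1$. The two markets push the estimate in opposite directions. They cancel if the time spent in each is proportional to $1/|G|$. For $X\in\{R,w\}$, this suggests the ratio
$$Q_X(\ell,m,h)=\frac{X_\ell(m)/|G_\ell(m)|+X_h(m)/G_h(m)}{X^*_\ell/|G_\ell(m)|+X^*_h/G_h(m)}.\tag{5}$$
These ratios determine the extremes over all schedules (see Appendix C.1 for the full proof).

**Lemma 3.2 (Two markets suffice).** *Let $X\in\{R,w\}$.*

1. *Let $q\ge1$. If $Q_X\le q$ for all balanced triples formed from the markets of a schedule, then $\limsup\rho_X\le q$. Likewise, if $q\le1$ and $Q_X\ge q$ for all of them, then $\liminf\rho_X\ge q$.*
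2. *For every balanced triple and $\varepsilon>0$, some eventually periodic schedule on its two markets has $|\lim\rho_X-Q_X|<\varepsilon$.*

*Proof Sketch.* The estimate is bounded and one-dimensional, so the drifts cancel at each level that it keeps visiting. Any such cancellation splits into pairs. Conversely, rapid alternation holds the estimate near a chosen level. □

**Remark on certificates:** Suppose that, for one number $\lambda$, both markets of a triple satisfy
$$X_n(m)+\lambda G_n(m)\le qX_n^*.\tag{6}$$
Dividing by $|G_n|$ and adding gives $Q_X\le q$. The same holds with "$\ge$" or "$=$" throughout.

## 4 ANALYSIS OF LONG-RUN BEHAVIOR

### 4.1 Assumptions

**Definition 1 (Positive inverse polynomials [5, Defs. 1 and 2]).** *The class $\mathcal P$ consists of the admissible $F$ with $P(q)=\sum_{k\in K}a_kq^k$, where $K\subset(0,\infty)$ is countable and all $a_k>0$.*

This class contains the exponential distributions, the Pareto distribution $1-(1+x)^{-2}$, and the power distributions $F(x)=x^{1/k}$ on $[0,1]$. For the last of these, $P(q)=q^k$, and Eqs. (1) and (3) give
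$$w_n=\frac{k}{(n+k)(m+k)},\qquad R_n=\frac{nm}{(n+k)(m+k)},\qquad G_n=\frac{km(n-1-m)}{(n+k)(m+k)^2}.\tag{7}$$

We say that a value is *approached* if, for every $\varepsilon>0$, some eventually periodic schedule on two markets has a limiting ratio within $\varepsilon$ of it. The distribution may depend on $\varepsilon$.

### 4.2 Largest Revenue Loss

The first theorem needs no assumption on the shape of the distribution (see Appendix C.2 for the full proof).

**Theorem 4.1 (Revenue floor).** *Every schedule satisfies*
$$\liminf_{T\to\infty}\rho_R(T)\ \ge\ \rho_-:=\Big(\sqrt{LN}-\sqrt{(L-1)(N-1)}\Big)^{-2}.$$
*The value $\rho_-$ is approached with a fixed power distribution.*

*Proof Sketch.* By concavity, a balanced triple is worst when revenue is linear in $m$. Eq. (7) becomes linear as $k\to\infty$. It remains to optimize over the triple. □

For $L=2$, we have $\rho_-\sim(3+2\sqrt2)/N$. Lighter tails reduce the worst loss, but an unbounded support is enough to make it almost total for large $N$.

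To state this, let $\rho_-(F)$ be the infimum of $\liminf\rho_R$ over schedules with the fixed distribution $F$ (see Appendix C.3 for the full proof).

**Theorem 4.2 (Comparison of distributions).** *Let $F$ and $F_0$ be admissible, with quantile functions $P$ and $P_0$.*

1. *If $P'/P_0'$ is nonincreasing, then $\rho_-(F)\ge\rho_-(F_0)$. In particular, the exponential distribution minimizes $\rho_-(F)$ among distributions with a nondecreasing hazard rate.*
2. *Let $L=2$ and $N\to\infty$. If $F$ has unbounded support, then $\rho_-(F)\to0$. For the exponential distribution, $\rho_-(F)=\Theta(1/\log N)$.*

*Proof Sketch.* The hypothesis of part 1 orders the weights $\omega_n$ by likelihood ratio, which moves each term of the loss in the seller's favor. For part 2, hold $m$ near $2$. First-price revenue then stays bounded, while second-price revenue grows with $N$. □

### 4.3 Largest Revenue Gain

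Cor. 4.4 of [5] gives distributions in $\mathcal P$ for which the seller gains. The next theorem gives the largest possible gain (see Appendix C.4 for the full proof).

**Theorem 4.3 (Revenue ceiling in $\mathcal P$).** *Let $\gamma=\sqrt{\frac{L(N-1)}{N(L-1)}}$. Every schedule whose distributions lie in $\mathcal P$ satisfies*
$$\limsup_{T\to\infty}\rho_R(T)\ \le\ \rho_+:=\frac{(1+\gamma)^2}{4\gamma}.$$
*The value $\rho_+$ is approached with a fixed power distribution having $k<1$. The supremum of $\rho_+$ over $L$ and $N$ is $(4+3\sqrt2)/8=1.0303\ldots$.*

*Proof Sketch.* Every power distribution obeys the logistic law $G_n=\frac{n-1}{n}R_n(1-R_n/R_n^*)$, whatever its exponent. Positive combinations obey it as an inequality. Maximizing a quadratic then gives Eq. (6). □

The restriction to $\mathcal P$ cannot be dropped.

**Example 1 (A gain of 14%).** *For $L=2$ and large $N$, there are a fixed admissible distribution and a schedule with $\lim\rho_R>1.14$.*

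*Proof.* Let the value be $0$ with probability $1/e$ and $1$ otherwise, and take $m=2$. By Appendix B.2 with $s=1$,
$$(R_2,R_2^*,G_2)=\big(1-3e^{-2},\ (1-e^{-1})^2,\ -e^{-2}\big),$$
and $(R_N,R_N^*,G_N)\to(1-e^{-2},\,1,\,2e^{-2})$ as $N\to\infty$. Hence
$$Q_R(2,2,N)\to\frac{3e^2-7}{3e^2-4e+2}>1.14 .$$
Fix a large $N$, approximate the distribution by an admissible one as in Appendix B.2, and apply Lem. 3.2. □

The gain nevertheless remains bounded, however widely the number of bidders varies (see Appendix C.5 for the full proof).

**Theorem 4.4 (Universal revenue ceiling).** *Let $\xi=0.4776\ldots$ be the positive solution of $\xi^2e^{1+\xi}=1$. For all $L$ and $N$, every schedule satisfies*
$$\limsup_{T\to\infty}\rho_R(T)\le1+\xi .$$
*With $L=2$ and $N$ allowed to grow, $1+\xi$ is approached by two markets that have different distributions.*

*Proof Sketch.* We prove $R_n+G_n/\xi\le(1+\xi)R_n^*$. When bidders underestimate competition, this holds pointwise under the integral in Eq. (4). When they overestimate it, we split $F$ into two-point distributions and prove $(R_n-R_n^*)^2\le4R_n^*|G_n|$ for each. □

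**Why gains are bounded and losses are not:** Under overestimation, the drift is at least quadratic in the excess revenue. Large overpayments are therefore corrected quickly. Under underestimation there is no such response. For fixed $F$ and $m$, the drift $G_n(m)$ converges as $n\to\infty$, even if the revenue shortfall diverges.

### 4.4 Largest Payoff Loss

For bidders, the worst case depends strongly on the class of distributions (see Appendix C.6 for the full proof).

**Theorem 4.5 (Payoff floor).**

1. *Every schedule whose distributions lie in $\mathcal P$ satisfies*
$$\liminf_{T\to\infty}\rho_w(T)\ge\frac{4(L-1)(N-1)}{(L+N-2)^2}.$$
*This value is approached with a fixed power distribution.*
2. *For every $L\ge2$, the payoff ratio $0$ is approached with a fixed admissible distribution on $[0,1]$ and $n(t)\in\{L,L+1\}$.*

*Proof Sketch.* Part 1 uses the chord bound for $1/z$, as in the usual proof of Kantorovich's inequality [8]. In part 2, a small probability $u$ of a low value gives a payoff ratio $O(\sqrt u)$. □

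**Remark on the theorem:** Part 2 concerns relative payoffs. In that example, payoffs are small in both auctions.

## 5 NUMERICAL VALUES

Table 1 evaluates our formulas. No simulation is involved.

| $(L,N)$ | Smallest revenue ratio | Largest revenue ratio | Smallest payoff ratio |
|---|---|---|---|
| $(2,3)$ | 0.933 | 1.005 | 0.889 |
| $(2,10)$ | 0.461 | 1.022 | 0.360 |
| $(5,20)$ | 0.608 | 1.002 | 0.575 |
| $(2,100)$ | 0.057 | 1.029 | 0.040 |

*Table 1: Sharp long-run bounds for distributions in $\mathcal P$.*

**Gain and loss for the distributions simulated in [5]:** The asymmetry is visible without extreme parameters. Take the triple $(2,2,10)$. For $F(x)=x^3$, Eqs. (5) and (7) give $Q_R=48/47$, a gain of $2.1\%$ that is close to the ceiling. For $F(x)=x^{0.2}$, they give $Q_R=18/23$, a loss of $21.7\%$.

## 6 CONCLUSION

For the learning rule and the class of distributions in [5], we found the exact extremes of the long-run revenue ratio (Thms. 4.1 and 4.3) and the exact worst payoff ratio (Thm. 4.5). By choosing the first-price rule, the seller can gain about $3\%$ at most, but can lose almost everything if the number of bidders varies widely. For general admissible distributions the revenue floor is unchanged, and the gain remains bounded (Thm. 4.4).

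One constant is left open. For a fixed general distribution, the supremum of the revenue ratio lies between $1.14$ and $1.478$. Our bounds hold at every switching speed, whereas the matching examples switch quickly relative to learning. Bidders with different estimates, and learning rates that depend on $n$, are not covered.

# Appendix

## A NOTATION

- $n\in\{L,\dots,N\}$: number of bidders
- $m$: estimated number of rivals, and $\mu=m+1$
- $R_n,w_n$: first-price revenue and payoff (the argument $m$ is often omitted)
- $R_n^*,w_n^*$: second-price revenue and payoff
- $G_n=m^2\dot m$: drift
- $Q_R,Q_w$: ratios of a balanced triple
- $\hat R_n,\hat w_n,\hat G_n$: quantities for one layer (Appendix B.2)

## B DERIVATIONS

### B.1 Proof of Lem. 3.1

Differentiating Eq. (1) gives
$$w_n'(m)=\frac{1}{n-m}\left(w_n(m)+\int_0^{x_{\rm M}}F^m\log F\,dx\right).$$
Differentiation under the integral is valid because $F^m|\log F|$ is bounded by a multiple of the integrable function $1-F$, locally uniformly in $m>0$. Eq. (2) therefore reads $m\dot m=-(n-1-m)w_n'$. Since $R_n'=-nw_n'$, Eq. (3) follows.

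For $u=e^{-s}\in(0,1)$, direct integration gives
$$1-u^n-n\,\frac{u^m-u^n}{n-m}=nu^n\int_0^s(1-e^{-m\tau})e^{n\tau}\,d\tau.\tag{A1}$$
Put $u=F(x)$, integrate over $x=P(u)$, and exchange the two integrals by Tonelli's theorem. This gives Eq. (4). □

### B.2 Two-Point Layers

The *layer* with parameter $u=e^{-s}$ is the distribution with value $0$ with probability $u$ and value $1$ otherwise. We define its quantities by putting $F\equiv u$ on $[0,1)$ in Eqs. (1) and (2). Then $\hat R_n$ is the expression in Eq. (A1), and
$$\hat w_n=\frac{u^m-u^n}{n-m},\qquad \hat R_n^*=1-u^n-nu^{n-1}(1-u),$$
$$\hat G_n=\frac{m(n-1-m)}{n-m}\,(su^m-\hat w_n)=m(n-1-m)\,u^n\int_0^s\tau e^{(n-m)\tau}d\tau.\tag{A2}$$
For fixed $m$ and $s$, these formulas give
$$(\hat R_n,\hat R_n^*,\hat G_n)\to(1-e^{-ms},\ 1,\ ms\,e^{-ms})\qquad(n\to\infty).\tag{A3}$$

**Superposition:** Each of $R_n,R_n^*,w_n,w_n^*,G_n$ is the integral of its layer version against $P'(u)\,du$. Each is therefore linear in $P$. This includes countable positive combinations, because each integrand has a constant sign.

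**Approximation:** Choose admissible $F_i$ on $[0,1]$ with $F_i(x)\to u$ for all $0<x<1$. For fixed $n$ and $m\ge1$, the layer quantities are bounded in $u$. Indeed, $\hat R_n$ and $\hat w_n$ lie in $[0,1]$, and concavity gives $0\le m\hat R_n'\le\hat R_n$. By bounded convergence, the five quantities for $F_i$ tend to those of the layer. Hence a ratio $Q_X$ computed from layers is a limit of ratios for admissible distributions.

## C PROOFS

### C.1 Proof of Lem. 3.2

*Part 1.* Index the markets of the schedule by $\sigma$. Take $T_i\to\infty$ with $\rho_X(T_i)\to\limsup\rho_X$. Let $\pi_i$ be the law of $(m(t),\sigma(t))$ for $t$ uniform on $[0,T_i]$. By compactness, we may assume that $\pi_i$ converges weakly to some $\pi$. Then
$$\limsup\rho_X=\frac{\int X_\sigma(m)\,d\pi}{\int X^*_\sigma\,d\pi}.$$

For continuous $\phi$, the function $\phi(m(t))G_{\sigma(t)}(m(t))$ is the time derivative of the bounded function $\int_{L-1}^{m(t)}y^2\phi(y)\,dy$. Hence $\int\phi(m)G_\sigma(m)\,d\pi=0$. Let $p_\sigma$ be the conditional probability of $\sigma$ given $m$ under $\pi$. Since $\phi$ is arbitrary, $\sum_\sigma p_\sigma G_\sigma(m)=0$ for $\pi$-almost every $m$.

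Fix such an $m$. Let $\ell$ range over markets with negative drift and $h$ over those with positive drift. Put
$$\Gamma=\sum_\ell p_\ell|G_\ell|=\sum_hp_hG_h,\qquad Z_\sigma=X_\sigma(m)-qX^*_\sigma .$$
The hypothesis says that $Z_\ell/|G_\ell|+Z_h/G_h\le0$. Multiplying by $p_\ell|G_\ell|\,p_hG_h$ and summing over all pairs gives
$$\Gamma\sum_{\sigma:\,G_\sigma\ne0}p_\sigma Z_\sigma\le0 .$$
If $\Gamma=0$, all $p_\sigma$ in this sum vanish. So the sum is nonpositive in either case.

If $G_\sigma=0$, the estimate is correct in market $\sigma$, and $Z_\sigma=(1-q)X_\sigma^*\le0$. Therefore $\int Z_\sigma\,d\pi\le0$, which is the upper bound. The lower bound follows by reversing the inequalities.

*Part 2.* Bring the estimate to $m$, using market $h$ if it starts below $m$ and market $\ell$ if it starts above. This takes finite time, because the drift is bounded away from zero on the way.

Take $\delta>0$ with $m+\delta<h-1$. Use $h$ until the estimate reaches $m+\delta$, use $\ell$ until it returns to $m$, and repeat. In each period, market $n\in\{\ell,h\}$ contributes
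$$\int_m^{m+\delta}\frac{y^2X_n(y)}{|G_n(y)|}\,dy\qquad\text{and}\qquad\int_m^{m+\delta}\frac{y^2X^*_n}{|G_n(y)|}\,dy$$
to the numerator and denominator of $\rho_X$, respectively. Thus $\rho_X$ converges, and its limit tends to $Q_X$ as $\delta\to0$. □

### C.2 Proof of Thm. 4.1

For a balanced triple, put $\mu=m+1$ and
$$U_n=\frac{R_n^*-R_n(m)}{(n-\mu)R_n'(m)},\qquad V_n=\frac{R_n(m)}{mR_n'(m)}.$$
By Eq. (3), $(R_n^*-R_n)/G_n=nU_n/m$ and $R_n/|G_n|=nV_n/|n-\mu|$. Hence
$$\frac1{Q_R}-1=\frac{hU_h-\ell U_\ell}{m\left(\dfrac{\ell V_\ell}{\mu-\ell}+\dfrac{hV_h}{h-\mu}\right)}.\tag{A4}$$
Concavity gives $U_h\le1\le U_\ell$. Together with $R_n(0+)=0$, it also gives $V_\ell,V_h\ge1$. Since
$$\frac{\ell}{\mu-\ell}+\frac h{h-\mu}=\frac{\mu(h-\ell)}{(\mu-\ell)(h-\mu)},$$
we obtain
$$\frac1{Q_R}\le1+\frac{(\mu-\ell)(h-\mu)}{\mu(\mu-1)}\le1+\frac{(\mu-L)(N-\mu)}{\mu(\mu-1)}.\tag{A5}$$

Let $\alpha=\sqrt{LN}$ and $\beta=\sqrt{(L-1)(N-1)}$. The last expression equals
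$$\frac{\alpha^2}{\mu}-\frac{\beta^2}{\mu-1}=(\alpha-\beta)^2-\frac{(\alpha(\mu-1)-\beta\mu)^2}{\mu(\mu-1)}.$$
Its maximum is $(\alpha-\beta)^2=1/\rho_-$, attained when $\mu/(\mu-1)=\alpha/\beta$. This $\mu$ lies in $(L,N)$, because $\alpha/\beta$ is the geometric mean of $L/(L-1)$ and $N/(N-1)$. In particular $\rho_-<1$, and part 1 of Lem. 3.2 gives the bound.

For sharpness, take $\ell=L$, $h=N$, the maximizing $\mu$, and $P(q)=q^k$. By Eq. (7),
$$U_n=\frac{m+k}{n-1+k},\qquad V_n=\frac{m+k}{k}.$$
Both tend to $1$ as $k\to\infty$, so $Q_R\to\rho_-$. Apply part 2 of Lem. 3.2. □

### C.3 Proof of Thm. 4.2

By Lem. 3.2, a constant schedule has limiting ratio $1$, and $\rho_-(F)=\min\{1,\inf Q_R\}$, where the infimum is over triples with distribution $F$.

*Part 1.* The hypothesis is the convex transform order of [12]. Let $\nu_n$ be the probability law with density proportional to $\tau e^{-m\tau}\omega_n(\tau)$. By Eq. (4),
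$$U_n=\mathbb E_{\nu_n}\!\left[\int_0^1e^{-(n-\mu)\tau y}\,dy\right],\qquad V_n=\mathbb E_{\nu_n}\!\left[\int_0^1e^{m\tau y}\,dy\right].$$
The integrand for $U_h$ decreases in $\tau$. Those for $U_\ell$, $V_\ell$, and $V_h$ increase.

The ratio of $\omega_n(\tau)$ for $F$ to $\omega_n(\tau)$ for $F_0$ is the average of $P'/P_0'$ over $(0,e^{-\tau})$ with weight $q^nP_0'(q)$. It is therefore nondecreasing in $\tau$. So $\nu_n$ for $F$ dominates $\nu_n$ for $F_0$ in likelihood ratio, and hence stochastically.

Replacing $F_0$ by $F$ thus weakly lowers the numerator of Eq. (A4) and weakly raises its denominator. For each triple, $Q_R^F\ge\min\{1,Q_R^{F_0}\}$, which proves the comparison.

For the unit exponential distribution, $P_0'(q)=1/(1-q)$. Then $P'/P_0'=(1-q)P'(q)$ is the reciprocal of the hazard rate of $F$ at $P(q)$. This proves the second claim.

*Part 2.* Consider the triple $(2,2,N)$. Eq. (A1) gives $\hat R_N(2)\le1-u^2$, so $R_N(2)$ is bounded in $N$. Since $(1-F^N)/N\le1-F$, dominated convergence gives $w_N(2)\to0$. By Eq. (2),
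$$G_N(2)\to-2\int_0^{x_{\rm M}}F^2\log F\,dx\in(0,\infty).$$
Hence $Q_R=O(1/R_N^*)$. If the support is unbounded, Eq. (A3) and Fatou's lemma give $R_N^*\to\infty$.

For the unit exponential distribution, $\int(1-F^n)\,dx=H_n$, the $n$-th harmonic number. Eq. (1) gives $R_n^*=H_n-1$, and for $m\ge1$,
$$R_n(m)\ge R_n(1)=\frac{n-H_n}{n-1}\ge\frac12 .$$
Thus $\frac1{2(H_N-1)}\le\rho_-(F)=O\big(\frac1{H_N-1}\big)$. Rescaling values does not change $Q_R$, so the rate of the exponential is irrelevant. □

### C.4 Proof of Thm. 4.3

Put $\theta_n=(n-1)/n$ and $y_n=R_n/R_n^*$. For $P(q)=q^k$, Eq. (7) gives
$$y_n=\frac m{m+k}\Big(1+\frac k{n-1}\Big),\qquad G_n=\theta_n\Big(R_n-\frac{R_n^2}{R_n^*}\Big).\tag{A6}$$
For $P=\sum_ka_kq^k$, mark the quantities of $q^k$ by an extra index $k$. The Cauchy–Schwarz inequality gives $\sum_ka_kR_{n,k}^2/R_{n,k}^*\ge R_n^2/R_n^*$. By linearity, every $F\in\mathcal P$ therefore satisfies
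$$G_n\le\theta_nR_n^*\,y_n(1-y_n).$$

Let $\lambda=(\theta_L\theta_N)^{-1/2}$ and $c_n=\lambda\theta_n$. Then $c_L=1/\gamma\le c_n\le\gamma=c_N$, and
$$\frac{R_n+\lambda G_n}{R_n^*}\le y_n+c_ny_n(1-y_n)\le\frac{(1+c_n)^2}{4c_n}\le\rho_+ .\tag{A7}$$
This is Eq. (6), so Lem. 3.2 gives the bound.

For a power distribution, equality holds throughout Eq. (A7) at $n=L$ and $n=N$ if
$$y_L=\frac{1+\gamma}2,\qquad y_N=\frac{1+\gamma}{2\gamma}.$$
By Eq. (A6), $y_L/y_N$ does not depend on $m$. It equals $1$ at $k=0$ and $\gamma^2$ at $k=1$. Choose $k\in(0,1)$ for which it equals $\gamma$.

As $m$ runs from $L-1$ to $N-1$, the value $y_L$ now runs from $1$ to $\gamma$. Some interior $m$ therefore gives both required values. For it, $Q_R(L,m,N)=\rho_+$, and Lem. 3.2 gives sharpness.

Finally, $\rho_+$ increases in $\gamma>1$. The supremum of $\gamma$ is $\sqrt2$, obtained with $L=2$ and $N\to\infty$. □

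### C.5 Proof of Thm. 4.4

Evaluating $\xi^2e^{1+\xi}$ at the endpoints shows that $0.47<\xi<0.48$. By Eq. (6) and Lem. 3.2, the upper bound follows from
$$R_n+G_n/\xi\le(1+\xi)R_n^*.\tag{A8}$$
Put $j=n-1$. Eq. (A8) is immediate when $m=j$.

**Step 1: underestimation, $m<j$.** Eq. (3) gives $G_n\le\frac{m(j-m)}{j}R_n'$. For $\tau>0$, set
$$y=m\tau,\qquad z=(j-m)\tau,\qquad E=\frac{yz}{y+z}=\frac{m(j-m)\tau}{j}.$$
By Eq. (4), it suffices to show $1-e^{-y}+Ee^{-y}/\xi\le(1+\xi)(1-e^{-y-z})$. Multiplying by $e^y$ turns this into
$$E/\xi\le\xi(e^y-1)+(1+\xi)(1-e^{-z}).\tag{A9}$$
We use $1-e^{-z}\ge z/(1+z)$ in both of the following cases.

Suppose $y\ge1$. Then $E\le yz/(1+z)\le y(1-e^{-z})$. Also $\xi^2e^y=e^{y-1-\xi}\ge y-\xi$, so
$$y/\xi\le\xi(e^y-1)+(1+\xi).$$
Multiplying by $1-e^{-z}\le1$ gives Eq. (A9).

Suppose $y<1$. Let $\eta=y/(y+z)$, so that $E=(1-\eta)y=\eta z$. Let $v=\eta+E$, and note that $v\le\min\{1,\eta+y\}$. Then
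$$\frac{e^y-1}{E}\ge\frac{1+y/2}{1-\eta}\ge1+\frac v2,\qquad\frac{1-e^{-z}}{E}\ge\frac1{\eta(1+z)}=\frac1v\ge2-v .$$
The right-hand side of Eq. (A9), divided by $E$, is thus at least
$$\xi(1+v/2)+(1+\xi)(2-v)\ge1+\tfrac52\xi>2.17>1/\xi .$$

**Step 2: overestimation, $m>j$.** By superposition, it suffices to treat one layer $u=e^{-s}$. Put $d=m-j$. Let $\chi(\tau)=(e^s-e^\tau)/(e^s-1)$ on $[0,s]$ and $\chi=0$ elsewhere. Define
$$J=\int_0^s\chi(\tau)e^{-d\tau}\,d\tau,\qquad B=\int_0^s\tau e^\tau e^{-d\tau}\,d\tau .$$
Eq. (A1) and integration by parts give
$$\hat R_n-\hat R_n^*=nu^n\int_0^se^\tau(1-e^{-d\tau})\,d\tau=nu^n(e^s-1)\,d\,J .\tag{A10}$$
Eq. (A2) gives
$$|\hat G_n|=md\,u^nB\ge d^2u^nB.\tag{A11}$$
Since $\hat R_n^*$ is the probability that at least two bidders have value $1$,
$$\hat R_n^*\ge\binom n2u^{n-2}(1-u)^2=\binom n2u^n(e^s-1)^2.\tag{A12}$$

We claim that $J^2\le B$. Let
$$\psi(\tau)=\tau e^\tau\mathbb 1[\tau\le s]-(\chi*\chi)(\tau),$$
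where $*$ denotes convolution. Since $0\le\chi\le1$, we have $0\le(\chi*\chi)(\tau)\le\tau$. So $\psi\ge0$ on $[0,s]$ and $\psi\le0$ on $(s,\infty)$. It follows that
$$B-J^2=\int_0^\infty\psi(\tau)e^{-d\tau}\,d\tau\ge e^{-ds}\int_0^\infty\psi(\tau)\,d\tau .$$
Put $M=\int\chi\le s$. Direct integration gives $\int_0^s\tau e^\tau d\tau=(e^s-1)M$. Hence $\int\psi=M(e^s-1-M)\ge0$, which proves the claim.

Combining the claim with Eqs. (A10)–(A12) gives
$$(\hat R_n-\hat R_n^*)^2\le\frac{2n}{n-1}\,\hat R_n^*\,|\hat G_n|\le4\hat R_n^*\,|\hat G_n| .$$
By the inequality of arithmetic and geometric means, $\hat R_n-\hat R_n^*\le\xi\hat R_n^*+|\hat G_n|/\xi$. Since $\hat G_n<0$, this is Eq. (A8).

**Step 3: sharpness.** For the low market, take two bidders and the layer $u=\xi/(1+\xi)$. As $m\to\infty$, Eqs. (A1) and (A2) give
$$(\hat R_2,\hat R_2^*,\hat G_2)\to\big(1-u^2,\ (1-u)^2,\ -u^2\big)=\frac{(1+2\xi,\ 1,\ -\xi^2)}{(1+\xi)^2}.$$
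For the high market, take $N$ bidders and the layer $s=(1+\xi)/m$, so that $e^{-ms}=\xi^2$. For each $m$, Eq. (A3) gives
$$(\hat R_N,\hat R_N^*,\hat G_N)\to\big(1-\xi^2,\ 1,\ (1+\xi)\xi^2\big)\qquad(N\to\infty).$$
Both limits have nonzero drift and satisfy Eq. (A8) with equality. Letting $N\to\infty$ and then $m\to\infty$ therefore gives $Q_R(2,m,N)\to1+\xi$. Appendix B.2 and part 2 of Lem. 3.2 complete the proof. □

### C.6 Proof of Thm. 4.5

*Part 1.* Fix $m\in(L-1,N-1)$, and put $z_1=(L-1)/m$ and $z_2=(N-1)/m$. For $P(q)=q^k$, let $z=(n-1+k)/(m+k)$. Eq. (7) gives
$$w_n^*=w_n/z,\qquad G_n=m\,w_n(z-1).\tag{A13}$$
The number $z$ lies between $1$ and $(n-1)/m$, and hence in $[z_1,z_2]$. Therefore $z_1z_2/z\le z_1+z_2-z$. Multiplying by $w_n$ gives
$$(z_1+z_2-1)\,w_n-G_n/m\ \ge\ z_1z_2\,w_n^* .$$
The coefficients do not depend on $k$, so this holds throughout $\mathcal P$ by linearity. It is a reversed certificate (6), and yields
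$$Q_w\ge\frac{z_1z_2}{z_1+z_2-1}=\frac{(L-1)(N-1)}{m(L+N-2-m)}\ge\frac{4(L-1)(N-1)}{(L+N-2)^2}.$$
Part 1 of Lem. 3.2 gives the bound.

For sharpness, take $\ell=L$, $h=N$, and $m=(L+N-2)/2$, and let $k\to0$. The two values of $z$ tend to $z_1$ and $z_2$, and $z_1+z_2=2$. By Eq. (A13),
$$Q_w\to\frac2{1/z_1+1/z_2}=z_1z_2,$$
which is the stated value. Apply part 2 of Lem. 3.2.

*Part 2.* Take the triple $(L,\,L-\tfrac12,\,L+1)$ with one layer $u=e^{-s}$, and let $s\to\infty$. Both markets have $n>m$ and $|n-1-m|=\tfrac12$. Appendix B.2 gives
$$\hat w_n\sim\frac{u^m}{n-m},\qquad|\hat G_n|\sim\frac{ms\,u^m}{2(n-m)},\qquad\hat w_L^*\sim u^{L-1}.$$
The numerator of Eq. (5) is asymptotic to $4/(ms)$. Its denominator is at least $\hat w_L^*/|\hat G_L|\sim u^{-1/2}/(ms)$. Hence $Q_w\le(4+o(1))\sqrt u\to0$. Approximate the layer by an admissible distribution and apply part 2 of Lem. 3.2. □
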